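\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{Unconditionally secure short key ciphers when only one party
knows the message distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko showed that an $n$-bit message can be encrypted with leakage
$\epsilon$, in the sense of entropic security, with a key of
$2\log(1/\epsilon)+4$ bits, if both parties know its distribution. We find
the price of taking this knowledge away from one party, for small
$\epsilon$ and ciphers that must serve every distribution. If only the
sender knows the distribution and the key has $k$ bits,
$2\log(1/\epsilon)\le k\le n-10$, then $\Theta(n+(n-k)/\epsilon^2)$
transmitted bits are necessary and sufficient, with or without interaction.
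If only the receiver knows it, feedback allows both a short key and a short
transmission. Suppose that an error probability $\delta$ with
$2^{-n/4}\epsilon^{-2}\le\delta\le1/4$ and $L\ge Cn\log n$ transmitted bits
are allowed. For $L\le c/\epsilon^2$ the least key length is
$2\log(1/\epsilon)+\log(n/\delta)\pm O(1)$. For $L\le c/\sqrt\epsilon$ and
$r\le n$ rounds it is
$n/r+2(1-1/r)\log(1/\epsilon)\pm O(\log(L/\delta))$. Here $c,C$ are absolute
constants. For fixed $\epsilon,\delta$ and polynomial $L$, a key of
$O(\log n)$ bits requires $\Omega(n/\log n)$ rounds, and this many suffice.
\end{abstract}

\textbf{keywords:} information theory, cryptography, entropic security,
key length, lower bounds, data compression, randomization, feedback,
asymmetric communication.

\section{Introduction}

Shannon proved that a perfectly secret cipher needs a key at least as long
as the entropy of the message \cite{sh}. Russell and Wang \cite{rw}, and
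then Dodis and Smith \cite{ds}, weakened the requirement to entropic
security: the ciphertext may improve the chance of guessing any function of
the message by at most $\epsilon$. For $n$-bit messages of min-entropy $h$,
a key of $n-h+2\log(1/\epsilon)+2$ bits is then enough, and about $n-h$ bits
are necessary \cite{ds}. Li and El Gamal \cite{le} obtained nearly matching
bounds for the related criterion of maximal correlation.

Ryabko \cite{r1} removed the term $n-h$ for a known distribution $p$. His
cipher compresses the message by a trimmed Shannon code, pads the codeword
with random bits and encrypts the result. The key has $2\log(1/\epsilon)+4$
bits whatever $p$ is. The code, however, is built from $p$, and both parties
need it. Honey encryption \cite{jr,ltz} also relies on an encoder and a
decoder matched to the source. Later work treats a source which is known
only to belong to a family. The key is longer by $O(\log n)$ bits for Markov
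chains of given order \cite{r2}, and by the logarithm of the Shtarkov sum in
general \cite{r3}. For the family of all distributions the latter is $n$.

In all these works the two parties have the same knowledge. Yet a sender may
have a model of her data which the receiver lacks, and a server may have a
model which its clients lack. The second situation has been studied without
secrecy. Adler and Maggs \cite{am} showed that feedback lets the client send
a number of bits proportional to the entropy, and Adler, Demaine, Harvey and
P\u{a}tra\c{s}cu \cite{adhp} proved that the worst-case number of rounds for
this task is roughly logarithmic. We know of no earlier bounds for short key
ciphers in which just one party has $p$.

In this article we determine how far the result of \cite{r1} extends to that
case. Let $L$ be the number of transmitted bits, $r$ the number of rounds
and $\delta$ the error probability, and put
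\begin{equation}\label{kr}
s=2\log(1/\epsilon),\qquad k_r=s+\frac{n-s}{r}.
\end{equation}
We assume $\epsilon\le2^{-7}$, $\delta\le1/4$ and $s\le n$. The two parties
turn out to play very different roles.

\begin{itemize}
\item \emph{Only the sender knows $p$.} For $s\le k\le n-10$ the least $L$ is
$\Theta(n+(n-k)/\epsilon^2)$ (Theorems \ref{A-up} and \ref{A-low}). So the
knowledge of the sender cannot save even ten key bits on the one-time pad
unless $\Omega(1/\epsilon^2)$ bits are transmitted.
\item \emph{Only the receiver knows $p$.} For $r\le n$, a key of
$k_r+\log(r/\delta)+7$ bits suffices, with
$L=O(n+r\log r+\log(1/\delta))$ (Theorem \ref{B-up}).
\item For $r=n$ this key is optimal to within $30$ bits among ciphers with
any number of rounds, provided $L\le2^{-14}\epsilon^{-2}$ and
$\delta\epsilon^2\ge2^{-n/4}$ (Theorem \ref{B-log}). In this range the key
has to grow with the message, by $\log n$ bits.
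\item For $r\le n$ the key needs at least $k_r-O(\log L)$ bits if
$\epsilon\le2^{-9}L^{-2}$ (Theorem \ref{B-small}), and at least
$n/(4r)-O(\log L)$ bits without this condition (Theorem \ref{B-any}).
\end{itemize}

Several tools are borrowed. Hiding a secret among sampled decoys is a
familiar idea, used for instance in honeywords \cite{hw}. Sending hash bits
until the receiver says stop appears in \cite{br} and
\cite[Lemma 3.1]{ko}, and masking with a hashed key comes from \cite{ds}.
Our receiver's cipher adds an encrypted stop signal and a joint analysis of
the whole dialogue. The random predicate in Claim \ref{list} is a standard
device in lower bounds for extractors, cf.\ \cite{rt}, and random sparse
supports are the usual hard instances in asymmetric communication. The main
contribution is the lower bounds of Section \ref{lower}.

\section{Definitions and preliminaries}

Alice holds a message $M\in\{0,1\}^n$ with distribution $p$. She shares with
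Bob a uniform key $K\in\{0,1\}^k$, independent of $M$, and each of them has
private random bits. In each of $r$ rounds Bob sends a word and then Alice
sends a word. The lengths of these words are fixed in advance, may be zero,
and add up to $L$. Their concatenation is the transcript $T$. At the end Bob
outputs $\hat M$. The eavesdropper Eve sees $T$, knows $p$ and has unlimited
computing power. Logarithms are binary. Throughout, $0<\epsilon\le2^{-7}$,
$0<\delta\le1/4$ and $s\le n$.

\begin{definition}[\cite{rw,ds}]
The transcript has leakage $\epsilon$ if for every adversary $A$ there is an
adversary $\hat A$, which does not see $T$, such that for all functions $f$
$$|\Pr\{A(T)=f(M)\}-\Pr\{\hat A(\,)=f(M)\}|\le\epsilon .$$
\end{definition}

\begin{definition}
An $(\epsilon,\delta)$-cipher gives, for every distribution $p$ on
$\{0,1\}^n$, algorithms for Alice and Bob with leakage $\epsilon$ and
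$\Pr\{\hat M\ne M\}\le\delta$. The numbers $k,r$ and the word lengths do not
depend on $p$. The cipher is \emph{sender-informed} if Bob's algorithm does
not depend on $p$, and \emph{receiver-informed} if Alice's does not.
\end{definition}

The following result is our point of comparison. It is not used in the proofs.

\begin{theorem}[\cite{r1}]\label{ry}
If both algorithms may depend on $p$, there is an error-free cipher with
leakage $\epsilon$ and $k=\lceil s\rceil+4$, in which Alice sends a single
word of $O(n)$ bits.
\end{theorem}

We call a prefix of the transcript a \emph{history}. As in any two-party
protocol \cite{kn}, the probability of a history $\sigma$ given $M=x$ and
$K=\kappa$ has the form
\begin{equation}\label{rect}
a(\sigma|x,\kappa)\,b(\sigma|\kappa).
\end{equation}
Here $a$ is the probability that Alice's private bits agree with $\sigma$,
and $b$ is the same for Bob. Given $M=x$, $K=\kappa$ and $T=\tau$, Bob's
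output has a distribution $D(\cdot|\kappa,\tau)$ which is determined by his
algorithm and does not depend on $x$. For uniform $p$ the probability of
correct decryption is therefore at most
$2^{L-n}$, so that always
\begin{equation}\label{Ln}
L\ge n .
\end{equation}

The lower bounds use security only for predicates. If $f$ and $g$ take the
values $\pm1$, then Definition 1 with $A=g$ gives
\begin{equation}\label{pred}
\E f(M)g(T)\le|\E f(M)|+2\epsilon .
\end{equation}

\begin{claim}\label{list}
Let $T$ have leakage $\epsilon$ and let $\max_xp(x)\le\epsilon^2$. Suppose
that to each transcript $\tau$ there corresponds a set $\Lambda(\tau)$ of at
most $u$ messages, and $\Pr\{M\in\Lambda(T)\}\ge\beta>0$. Then
$u\ge\beta^2/(36\epsilon^2)$.
\end{claim}

{\it Proof.} Choose the signs $f(x)$ independently and uniformly. Let
$g(\tau)$ be the sign of $\xi=\sum_{y\in\Lambda(\tau)}f(y)$, with ties
counted as $+1$. If $x\notin\Lambda(\tau)$, then $\E_ff(x)g(\tau)=0$.
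If $x\in\Lambda(\tau)$ and $|\Lambda(\tau)|=v$, then symmetry and
H\"older's inequality give
$$\E_ff(x)g(\tau)=\frac{\E|\xi|}{v}\ge
\frac{(\E\xi^2)^{3/2}}{v(\E\xi^4)^{1/2}}\ge\frac1{\sqrt{3v}}
\ge\frac1{2\sqrt u}.$$
Also $\E_f|\sum_xp(x)f(x)|\le(\sum_xp(x)^2)^{1/2}\le\epsilon$. Averaging
(\ref{pred}) over $f$ yields $\beta/(2\sqrt u)\le3\epsilon$, as claimed.

One list is always available:
\begin{equation}\label{L0}
\Lambda_0(\tau)=\{x: D(x|\kappa,\tau)>1/2\text{ for some }\kappa\}.
\end{equation}
It has at most $2^k$ elements. When $M\notin\Lambda_0(T)$, Bob errs with
conditional probability at least $1/2$, so
$\Pr\{M\in\Lambda_0(T)\}\ge1-2\delta\ge1/2$. For uniform $p$,
Claim \ref{list} shows that every $(\epsilon,\delta)$-cipher has
\begin{equation}\label{ks}
k\ge s-8 .
\end{equation}

\section{The suggested ciphers}

\subsection{Only Alice knows the distribution}

Let $s\le k\le n$, $j=\lceil s\rceil$ and $q=2^j<2/\epsilon^2$. Denote by
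$Y$ the first $n-k+j$ bits of $M$. Alice proceeds as follows.

i) She draws $q-1$ independent words with the distribution of $Y$, adds $Y$
to them, and sends the sorted list of these $q$ words.

ii) She sends the position of $Y$ in the list and the last $k-j$ bits of $M$,
encrypted by the one-time pad $K$.

Bob recovers $M$ without using $p$.

\begin{theorem}\label{A-up}
For $s\le k\le n$ this is an error-free sender-informed cipher with leakage
$\epsilon$, one round and $L\le k+2(n-k+2)/\epsilon^2$.
\end{theorem}

{\it Proof.} The leading $j$ bits of the sorted words form a nondecreasing
sequence of $q$ numbers below $q$. There are at most $2^{2q}$ such
sequences, so the list takes $q(n-k+2)$ bits.

The word sent in step ii) is independent of the message and the list. The
list consists of independent samples $Y_1,\dots,Y_q$, and $Y$ is equally
likely to be any of them. Put $g_z(y)=\Pr\{f(M)=z\,|\,Y=y\}$. Then
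$\Pr\{f(M)=z\,|\,T\}=q^{-1}\sum_ig_z(Y_i)$. Let $\hat A$ run $A$ on an
independent copy of $T$. The difference in Definition 1 is at most
$$\E\max_z\Big|\frac1q\sum_ig_z(Y_i)-\E g_z(Y)\Big|
\le\Big(\frac1q\sum_z\E g_z(Y)^2\Big)^{1/2}\le q^{-1/2}\le\epsilon .$$
This proves the theorem.

\subsection{Only Bob knows the distribution}

Alice cannot compute a codeword now. She sends a hash value of $M$ piece by
piece instead, and starts the random padding when Bob tells her to. Bob's
signals depend on the message, so they are encrypted too.

Let $2\le r\le n$. (For $r=1$ the one-time pad has key length $k_1=n$.) Put
$$w=\lceil(n-s)/r\rceil,\qquad \nu=\lceil\log r\rceil+1,\qquad
k=w+\nu+3+\lceil s+\log(1/\delta)\rceil,$$
$$I_0=0,\qquad I_t=k-\nu+(t-1)w\quad(1\le t\le r),\qquad
\ell=I_r+(r-1)\nu .$$
Then $I_r\ge n+3+\log(1/\delta)$. So for each message $x$ there is a least
$t\in\{1,\dots,r\}$ with $2^{-I_t}\le\delta(p(x)+2^{-n})/2$. Denote it by
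$t_x$. By this choice,
\begin{equation}\label{kraft}
\sum_x2^{-I_{t_x}}\le\delta,\qquad\text{and}\qquad
p(x)2^{I_{t_x}}\le2^{w+1}/\delta\quad\text{if }t_x\ge2 .
\end{equation}
We identify binary words with field elements, appending zeros if necessary.
The cipher has five steps.

i) Alice chooses a uniform polynomial $h$ of degree at most $2$ over
$GF(2^{I_r})$ and a uniform $R\in GF(2^\ell)$, and sends them in the clear
at the start of her first word. The values of $h$ at any three distinct
points are independent and uniform. Let $h_t(x)$ be the first $I_t$ bits of
$h(x)$.

ii) In round $t$ she sends the bits of $h(M)$ numbered
$I_{t-1}+1,\dots,I_t$.

iii) Bob looks for a message $v$ with $t_v=t$ and $h_t(v)=h_t(M)$. Let
$\theta$ be the first round in which he finds one, and let $\hat M$ be such
a message. Clearly $\theta\le t_M$. If $t<r$, he opens the next round with a
$\nu$-bit answer. It is a uniform nonzero word if $t<\theta$, and the zero
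word if $t=\theta$.

iv) After the zero answer, both parties fill all their remaining words with
uniform random bits.

v) The words of steps ii)--iv) form a sequence $Z\in\{0,1\}^\ell$. What is
actually transmitted is the bitwise sum $C$ of $Z$ and a pad. The pad is $K$
followed by the first $\ell-k$ bits of the product $RK$. Both parties know
it, so each word can be decrypted on arrival.

\begin{theorem}\label{B-up}
For $2\le r\le n$ this is a receiver-informed $(\epsilon,\delta)$-cipher
with $r$ rounds and
$$k\le k_r+\log(r/\delta)+7,\qquad L=O(n+r\log r+\log(1/\delta)).$$
\end{theorem}

{\it Comment 1.} Alice's work is polynomial in $L$. Bob's is not, since he
searches through all messages.

{\it Proof.} The bounds on $k$ and on $L=3I_r+2\ell$ follow from the
definitions. An error requires some $v\ne M$ with $h_{t_v}(v)=h_{t_v}(M)$.
By (\ref{kraft}) this has probability at most $\delta$.

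To bound the leakage, write $\omega=(h,R)$ and
$\phi_x(\omega,c)=2^\ell\Pr\{C=c\,|\,M=x,\omega\}-1$. Inner products are
taken with respect to uniform $(\omega,c)$. Let $\hat A$ run $A$ on a
uniform pair $(\omega,c)$, and let $A_z(\omega,c)$ be the probability that
$A$ outputs $z$. The difference in Definition 1 is
$$\Delta=\sum_z\Big\langle A_z,\sum_{x:f(x)=z}p(x)\phi_x\Big\rangle .$$
Since $\sum_z\|A_z\|^2\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\Delta^2\le\sum_{x,y:\,f(x)=f(y)}p(x)p(y)\langle\phi_x,\phi_y\rangle .
\end{equation}

Run the cipher on $x$ and on $y$ with the same $\omega$, and with
independent keys and independent remaining random bits. Denote the results
by $Z,C$ and $Z',C'$. Then
$\langle\phi_x,\phi_y\rangle=2^\ell\Pr\{C=C'\}-1$. Let $Z_1,Z_1'$ be the
first $k$ bits of $Z,Z'$. The pair $(Z,Z')$ is independent of the keys and
of $R$. The first $k$ bits of $C,C'$ agree when the sum of the keys is
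$Z_1\oplus Z_1'$, which has probability $2^{-k}$. If $Z_1\ne Z_1'$, these
keys differ, and the remaining bits agree with probability $2^{k-\ell}$
over $R$. If $Z_1=Z_1'$, the keys coincide, and $C=C'$ requires $Z=Z'$. Hence
$$\langle\phi_x,\phi_y\rangle=2^{\ell-k}\Pr\{Z=Z'\}-\Pr\{Z_1=Z_1'\}.$$
As $k=I_1+\nu$, the word $Z_1$ includes Bob's first answer. If $Z_1=Z_1'$ and
this answer is zero, the remaining parts of $Z,Z'$ are independent and
uniform. The contributions of this case to the two terms cancel, so
$$\langle\phi_x,\phi_y\rangle\le2^{\ell-k}\Pr\{Z=Z',\ \theta\ge2\}.$$

For fixed $h$, the message $x$ determines the stopping round
$\theta_x$. If $\theta_x=t$, then $Z$ is uniform on a set of
$2^{\ell-I_t}\pi_t$ words, where $\pi_t=(1-2^{-\nu})^{t-1}2^{-\nu}$ for
$t<r$ and $\pi_r=(1-2^{-\nu})^{r-1}$. Since $2^\nu\ge2r$, we have
$\pi_t\ge2^{-\nu-1}$. The word $Z$ determines both $t$ and $h_t(x)$. Therefore
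$$\langle\phi_x,\phi_y\rangle\le2^{\nu+1-k}G(x,y),\qquad
G(x,y)=\sum_{t\ge2}2^{I_t}\Pr\{\theta_x=\theta_y=t,\ h_t(x)=h_t(y)\}.$$

Because $\theta_x\le t_x$, (\ref{kraft}) gives
$p(x)G(x,x)\le2^{w+1}/\delta$. For $x\ne y$, the event in the sum requires a
message $v$ with $t_v=t$ and $h_t(v)=h_t(x)=h_t(y)$. Each of $v=x$ and $v=y$
contributes at most $1$ to $G(x,y)$. Any other $v$ contributes at most
$2^{-I_{t_v}}$, by three-wise independence. Thus $G(x,y)\le2+\delta$, and
(\ref{cs}) gives
$$\Delta^2\le2^{\nu+1-k}(2^{w+1}/\delta+3)\le2^{w+\nu+3-k}/\delta
\le\epsilon^2 .$$
This proves the theorem.

\section{Lower bounds}\label{lower}

\subsection{Only Alice knows the distribution}

\begin{theorem}\label{A-low}
Every sender-informed $(\epsilon,\delta)$-cipher, with any number of rounds,
has
$$L\ge\max\Big\{n,\ \frac{n-k-9}{144\,\epsilon^2}\Big\}.$$
\end{theorem}

{\it Proof.} By (\ref{Ln}) we may assume $k<n-9$. The lists (\ref{L0}) now
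do not depend on $p$. Let $p$ be uniform on a set $S$ of
$\lceil\epsilon^{-2}\rceil$ messages, and apply Claim \ref{list} to the
lists $S\cap\Lambda_0(\tau)$ with $\beta=1/2$. We find that every such $S$
meets some $\Lambda_0(\tau)$ in at least
$u=\lceil1/(144\epsilon^2)\rceil$ points. Note that $|S|\le144u$. For a
fixed $\tau$ and a uniformly random $S$, the probability of such an
intersection is at most
$$\binom{144u}{u}2^{(k-n)u}\le(144e\,2^{k-n})^u\le2^{-(n-k-9)u}.$$
There are at most $2^L$ transcripts, so $L\ge(n-k-9)u$. This proves the theorem.

\subsection{A hard distribution for an uninformed sender}

From now on the cipher is receiver-informed. For a history $\sigma$ put
$$\mu(x|\kappa,\sigma)=\frac{a(\sigma|x,\kappa)}{\sum_ya(\sigma|y,\kappa)}.$$
If the denominator vanishes, the pair $(\kappa,\sigma)$ never occurs, and we
take $\mu$ uniform. The distribution $\mu$ describes what Alice has
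revealed to a holder of the key. It is unchanged by Bob's words, and it does
not depend on $p$.

Let $J$ be a set of $m$ consecutive integers in $[1,n]$, called
\emph{levels}. For each $j\in J$ and each $j$-bit word, choose independently
a uniform message with this prefix. The messages chosen for level $j$ form
a set $S_j$ of size $2^j$. A given message lies in $S_j$ with probability
$\rho_j=2^{j-n}$. Let $S=\bigcup_jS_j$, let $U$ and $U_j$ be the uniform
distributions on $\{0,1\}^n$ and on $S_j$, and put
\begin{equation}\label{hard}
p=\frac12U+\frac1{2m}\sum_{j\in J}U_j .
\end{equation}
Then $\max_xp(x)\le2^{-\min J}$.

Bob always runs his algorithm for this $p$. Denote by $Q$ the law of the
experiment when $M$ is drawn from $U$, and by $P_j$ its law when $M$ is drawn
from $U_j$. Let $P=m^{-1}\sum_jP_j$. The real experiment has law $(P+Q)/2$,
so the error probability under each of $P$ and $Q$ is at most $2\delta$.
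By (\ref{rect}),
\begin{equation}\label{change}
Q(x,\kappa,\sigma)=Q(\kappa,\sigma)\mu(x|\kappa,\sigma),\qquad
P_j(x,\kappa,\sigma)=Q(\kappa,\sigma)\frac{\mu(x|\kappa,\sigma)}{\rho_j}
\quad(x\in S_j).
\end{equation}
The weights $Q(\kappa,\sigma)$ may depend on the sets $S_j$ in an arbitrary
way. We therefore need estimates which hold for all histories at once.

\begin{claim}\label{cher}
Let the functions $\chi_j:\{0,1\}^n\to[0,1]$ be independent of the choice of
the sets, and let $X=\sum_j\sum_{x\in S_j}\chi_j(x)$. Then
$\E X=\sum_j\rho_j\sum_x\chi_j(x)$, and each of the events $X\ge2\E X+v$ and
$X\le\E X/2-v$ has probability at most $2^{-v}$.
\end{claim}

Indeed, $X$ is a sum of independent variables with values in $[0,1]$. On
this interval $2^y\le1+y$ and $2^{-y}\le1-y/2$. Hence $\E2^X\le2^{2\E X}$
and $\E2^{-X}\le2^{-\E X/2}$, and Markov's inequality applies.

For a real parameter $d$, chosen separately in each proof, define
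$$H_j(\sigma)=\{x:\mu(x|\kappa,\sigma)\ge2^d\rho_j\text{ for some }\kappa\},
\qquad \Lambda(\sigma)=\bigcup_{j\in J}\big(S_j\cap H_j(\sigma)\big).$$
For fixed $x$ and $\kappa$, those $\rho_j$ which do not exceed
$2^{-d}\mu(x|\kappa,\sigma)$ add up to at most $2^{1-d}\mu(x|\kappa,\sigma)$.
Summing over $x$ and $\kappa$, we obtain
\begin{equation}\label{H}
\sum_j\rho_j|H_j(\sigma)|\le2^{k+1-d}.
\end{equation}
This bound has no factor $m$, which will be the source of the term
$\log n$. There are fewer than $2^{L+1}$ histories. By Claim \ref{cher} with
$v=2L$, except with probability $2^{1-L}$ over the sets,
\begin{equation}\label{size}
|\Lambda(\sigma)|\le2^{k+2-d}+2L\quad\text{for all histories }\sigma .
\end{equation}

\subsection{Any number of rounds}

\begin{theorem}\label{B-log}
Let $s+\log(1/\delta)\le n/4$. Every receiver-informed
$(\epsilon,\delta)$-cipher with $L\le2^{-14}\epsilon^{-2}$, and any number of
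rounds, has
$$k\ge2\log(1/\epsilon)+\log(n/\delta)-22 .$$
\end{theorem}

{\it Comment 2.} Theorem \ref{B-up} with $r=n$ gives the same expression with
$+8$ in place of $-22$, and $L=O(n\log n)$. Some bound on $L$ is needed here
and below, since otherwise Bob could send the whole code of
Theorem \ref{ry}. Errors are needed too. If $s\le n/4-2$, the choice
$\delta=2^{s-n/4}$ shows that an error-free cipher with
$L\le2^{-14}\epsilon^{-2}$ has $k\ge n/4+\log n-22$.

{\it Proof.} The assumptions give $n\ge64$. Take
$J=\{j:n/4\le j\le n/2-2\}$, so that $m\ge n/8$ and
$\max_xp(x)\le\epsilon^2$. Define $d$ by $2^d=m/(12\delta)$. We have
$\sum_j\rho_j\le2^{-n/2-1}\le\delta$, and the expected value of
$\sum_{i<j}|S_i\cap S_j|$ is at most $2^{n-1}(\sum_j\rho_j)^2\le1/8$.
So we can fix disjoint sets $S_j$ satisfying (\ref{size}).

If $x\notin H_j(\tau)$, then $\mu(x|\kappa,\tau)/\rho_j<2^d$ for every key.
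By (\ref{change}),
$$P_j\{\hat M=M,\ M\notin H_j(T)\}
\le2^d\sum_{\kappa,\tau}Q(\kappa,\tau)\sum_{x\in S_j}D(x|\kappa,\tau)
=2^dQ\{\hat M\in S_j\}.$$
The sets are disjoint, so
$$\sum_jQ\{\hat M\in S_j\}\le Q\{\hat M\ne M\}+Q\{M\in S\}\le3\delta .$$
Averaging over $j$ gives
$P\{\hat M=M,\ M\notin\Lambda(T)\}\le3\delta2^d/m=1/4$. Since
$P\{\hat M=M\}\ge1/2$, we get $P\{M\in\Lambda(T)\}\ge1/4$. In the real
experiment this probability is at least $1/8$. By Claim \ref{list} and
(\ref{size}),
$$48\cdot2^k\delta/m+2L\ge\frac1{2304\,\epsilon^2}\ge2^{-12}\epsilon^{-2}.$$
As $2L\le2^{-13}\epsilon^{-2}$ and $m\ge n/8$, it follows that
$2^k\ge2^{-22}n/(\delta\epsilon^2)$. This proves the theorem.

\subsection{A limited number of rounds}

Let $T_t$ be the history after $t$ rounds, and let $\sigma_t$ be $T_{t-1}$
followed by Bob's word in round $t$. Put
$$\iota_t=n+\log\mu(M|K,T_t),\qquad \gamma=\lceil3\log L\rceil+7 .$$
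The quantity $\iota_t$ counts the bits of $M$ which Alice has revealed, and
$\iota_0=0$. Informally, she cannot learn that her message belongs to $S_j$
while $\iota_t\le j-\gamma$. With few rounds she must take long steps, and
may go far beyond $j$ before Bob can stop her.

Let $d\ge0$ and $j_0\ge\gamma$ be integers, and let
$J=\{j_0,\dots,n-2-d\}$ be nonempty. We say that level $j$ is
\emph{skipped in round $t$} if
$$\iota_0,\dots,\iota_{t-1}\le j-\gamma\quad\text{and}\quad\iota_t\ge j+d .$$
Call this event $E_{j,t}$. It implies $M\in H_j(T_t)$. For fixed $j$ these
events are disjoint, and we denote their union by $E_j$. If $r\le n$, then
(\ref{Ln}) gives
\begin{equation}\label{gam}
rL2^{-\gamma}\le\frac1{128L}.
\end{equation}

\begin{claim}\label{skip}
Let $k\le n$ and $r\le n$. Except with probability $2^{-L}$ over the sets,
$$\frac1m\sum_{j\in J}P_j(E_j)\ge\frac{m-(r-1)(d+\gamma)}{8m}-\frac1{16L}.$$
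\end{claim}

{\it Proof.} First we count the skipped levels under $Q$, for any choice of
the sets. By (\ref{change}),
$$Q\{\hat M=M,\ \iota_r<n-2\}=\sum_{\kappa,\tau}Q(\kappa,\tau)
\sum_{x:\,\mu(x|\kappa,\tau)<1/4}\mu(x|\kappa,\tau)D(x|\kappa,\tau)\le\frac14 .$$
Since $Q\{\hat M=M\}\ge1/2$, the event $\iota_r\ge n-2$ has probability at
least $1/4$. Suppose it occurs. For $j\in J$, let $t\ge1$ be the first round
with $\iota_t>j-\gamma$. If $j$ is not skipped, then
$j-\gamma<\iota_t<j+d\le n-2$, and so $t<r$. Each $t$ accounts in this way
for at most $d+\gamma$ levels. Thus
\begin{equation}\label{count}
\sum_jQ(E_j)\ge\frac{m-(r-1)(d+\gamma)}4 .
\end{equation}

Now we pass from $Q$ to $P_j$. Fix $j$, $t$, a key $\kappa$ and a value
$\sigma$ of $\sigma_t$, and put
$$\psi(x)=\mu(x|\kappa,\sigma)\Pr\{E_{j,t}\,|\,M=x,K=\kappa,\sigma_t=\sigma\}.$$
The only randomness in the last probability is Alice's next word. So $\psi$
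is determined by her algorithm and does not depend on the sets. (We put
$\psi(x)=0$ if $a(\sigma|x,\kappa)=0$.) The condition
$\iota_{t-1}\le j-\gamma$ gives $0\le\psi\le2^{-\gamma}\rho_j$. Apply
Claim \ref{cher} with $\chi_j=2^\gamma\psi/\rho_j$, the other functions
zero, and $v=5L$. There are at most $nr2^{k+L}\le2^{4L}$ choices of
$(j,t,\kappa,\sigma)$. Except with probability $2^{-L}$, all of them satisfy
$$\sum_{x\in S_j}\frac{\psi(x)}{\rho_j}\ge\frac12\sum_x\psi(x)-5L2^{-\gamma}.$$
Multiply by $Q(\kappa,\sigma)$ and sum over $\kappa$, $\sigma$ and $t$. By
(\ref{change}) this gives $P_j(E_j)\ge Q(E_j)/2-5rL2^{-\gamma}$. The claim
follows from (\ref{gam}) and (\ref{count}).

\begin{theorem}\label{B-small}
Every receiver-informed $(\epsilon,\delta)$-cipher with $r\le n$ rounds and
$\epsilon\le2^{-9}L^{-2}$ has
$$k\ge k_r-6\log L-29 .$$
\end{theorem}

{\it Proof.} We may assume $k\le n$. Take $j_0=\lceil s\rceil$ and
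$d=\lfloor(n-j_0)/r\rfloor-\gamma$. Then $j_0\ge\gamma$, because
$s\ge4\log L+18$. Also $d\ge(n-s)/r-3\log L-10$, so it is enough to prove
\begin{equation}\label{goal}
k\ge d+s-3\log L-19 .
\end{equation}
For $d<0$ this follows from (\ref{ks}). Let $d\ge0$. Here $m=n-1-d-j_0$ and
$r(d+\gamma)\le n-j_0$, so $m-(r-1)(d+\gamma)\ge\gamma-1\ge1$. Fix sets which
satisfy both (\ref{size}) and Claim \ref{skip}. Then
$$\frac1m\sum_jP_j(E_j)\ge\frac1{8n}-\frac1{16L}\ge\frac1{16n}.$$

If $M\in S_j$ and $E_j$ occurs, then $M\in\bigcup_{t=1}^r\Lambda(T_t)$. In the
real experiment this list therefore contains $M$ with probability at least
$1/(32n)$. Since $\max_xp(x)\le\epsilon^2$, Claim \ref{list} gives
$$r(2^{k+2-d}+2L)\ge2^{-16}n^{-2}\epsilon^{-2}.$$
We have $r\le n\le L$, and $2L\le2^{-17}L^{-3}\epsilon^{-2}$ by assumption.
Hence $2^{k+2-d}\ge2^{-17}L^{-3}\epsilon^{-2}$, which is (\ref{goal}).
This proves the theorem.

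For constant $\epsilon$ a different attack is required. Bob can give Alice
some members of $S$ to use as decoys, and a list of $L$ candidates
guarantees a leakage only of order $L^{-1/2}$. In the next proof Eve
recognizes the decoys and discards them.

\begin{theorem}\label{B-any}
Every receiver-informed $(\epsilon,\delta)$-cipher with $r$ rounds,
$\epsilon\le2^{-7}$ and $\delta\le1/4$ has
$$k\ge\frac n{4r}-3\log L-9 .$$
\end{theorem}

{\it Proof.} Take $j_0=\gamma$ and $d=2k+1+\gamma$. The theorem follows if
$r(d+\gamma)>n/2$, so suppose $r(d+\gamma)\le n/2$. Then $k,r\le n$,
$m=n-1-d-\gamma$ and $(r-1)(d+\gamma)\le m/2$. The bound of
Claim \ref{skip} becomes
\begin{equation}\label{many}
\frac1m\sum_jP_j(E_j)\ge\frac1{16}-\frac1{16L}.
\end{equation}

Fix $t$ and a value $\sigma$ of $\sigma_t$. For each key $\kappa$ with
$\sum_ya(\sigma|y,\kappa)>0$, let $\alpha_\kappa$ be Alice's next word when
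her message is drawn from $\mu(\cdot|\kappa,\sigma)$. Summing over these
keys, put
$$\lambda_j(x|\sigma)=\sum_\kappa\Pr\{x\in H_j(\sigma\alpha_\kappa)\}.$$
These numbers do not depend on the sets. By (\ref{H}),
$$\sum_j\rho_j\sum_x\lambda_j(x|\sigma)\le2^k\,2^{k+1-d}=2^{-\gamma}.$$
Apply Claim \ref{cher} with $\chi_j=\min\{1,2^\gamma\lambda_j\}$ and $v=3L$.
There are at most $2^{2L}$ pairs $(t,\sigma)$. Except with probability
$2^{-L}$, all of them satisfy
\begin{equation}\label{decoy}
\sum_j\sum_{x\in S_j}\min\{1,2^\gamma\lambda_j(x|\sigma)\}\le2+3L\le4L .
\end{equation}
Fix sets for which (\ref{many}) and (\ref{decoy}) hold.

Call a pair $(j,x)$ with $x\in S_j$ a \emph{decoy} at $\sigma$ if
$\lambda_j(x|\sigma)\ge2^{-\gamma}$. By (\ref{decoy}) there are at most $4L$
decoys, and the values $\lambda_j(x|\sigma)$ of the other pairs add up to at
most $4L2^{-\gamma}$. Eve sets $g(T)=1$ if, for some $t$ and $j$, there is
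$x\in S_j\cap H_j(T_t)$ such that $(j,x)$ is not a decoy at $\sigma_t$.
Otherwise she sets $g(T)=-1$.

Under $Q$, given $K=\kappa$ and $\sigma_t=\sigma$, Alice's next word is
distributed as $\alpha_\kappa$. The union bound gives
$Q\{g=1\}\le4rL2^{-\gamma}$.

Under $P_j$, the event $E_{j,t}$ forces $g=1$ unless $(j,M)$ is a decoy at
$\sigma_t$. On this event $\mu(M|K,\sigma_t)/\rho_j\le2^{-\gamma}$. By
(\ref{change}), the probability that $E_{j,t}$ occurs and $(j,M)$ is a decoy
at $\sigma_t$ is at most $4L2^{-\gamma}$. Together with (\ref{many}) and
(\ref{gam}) this gives
$$P\{g=1\}-Q\{g=1\}\ge\frac1{16}-\frac1{16L}-8rL2^{-\gamma}
\ge\frac1{16}-\frac1{8L}\ge\frac1{32}.$$

Finally, let $f=1$ on $S$ and $f=-1$ elsewhere. Put $\rho=U(S)$, so that
$\rho\le\sum_j\rho_j\le2^{-1-d}$. In the real experiment $\E f(M)=\rho$ and
$$\E f(M)g(T)\ge\tfrac12\E_Pg-\tfrac12\E_Qg-\rho\ge\frac1{32}-\rho .$$
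Since $d\ge8$, (\ref{pred}) gives $2\epsilon\ge1/32-2^{-d}>1/64$. This
contradicts $\epsilon\le2^{-7}$ and proves the theorem.

{\it Comment 3.} For fixed $\epsilon,\delta$ and $L$ polynomial in $n$, a key
of $O(\log n)$ bits thus needs $\Omega(n/\log n)$ rounds. Theorem \ref{B-up}
with $r=\lceil n/\log n\rceil$ attains such a key with $L=O(n)$.

\section{Conclusion}

The short key of \cite{r1} depends on knowledge at both ends of the channel.
Take, for example, a message of one megabyte, $n=2^{23}$, and
$\epsilon=\delta=2^{-80}$. If both parties know $p$, a key of $164$ bits is
enough. If only Alice knows it, any cipher with a key of at most $n/2$ bits
transmits more than $2^{174}$ bits. If only Bob knows it and $L=2^{35}$ bits
may be transmitted, the least key length lies between $241$ and $271$ bits.
When only a hundred rounds are allowed, it exceeds $83\,000$ bits.

Some gaps remain for receiver-informed ciphers. Theorems \ref{B-up} and
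\ref{B-small} differ by $O(\log(L/\delta))$ bits. For constant leakage, the
coefficient of $n/r$ is determined only within a factor of $4$. We also have
not found how the term $\log(n/\delta)$ decreases once $L$ exceeds
$1/\epsilon^2$.

\begin{thebibliography}{99}
\bibitem{sh} C.~E. Shannon, ``Communication theory of secrecy systems,''
\emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.
\bibitem{rw} A.~Russell and H.~Wang, ``How to fool an unbounded adversary
with a short key,'' \emph{IEEE Trans. Inf. Theory}, vol.~52,
pp.~1130--1140, 2006.
\bibitem{ds} Y.~Dodis and A.~Smith, ``Entropic security and the encryption
of high entropy messages,'' in \emph{Proc. TCC}, 2005, pp.~556--577.
\bibitem{le} C.~T. Li and A.~El Gamal, ``Maximal correlation secrecy,''
arXiv:1412.5374.
\bibitem{r1} B.~Ryabko, ``Using data compression and randomization to build
an unconditionally secure short key cipher,'' arXiv:2112.10173, 2021. See
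also \emph{Des. Codes Cryptogr.}, vol.~91, pp.~2201--2212, 2023.
\bibitem{jr} A.~Juels and T.~Ristenpart, ``Honey encryption: security beyond
the brute-force bound,'' in \emph{Proc. EUROCRYPT}, 2014, pp.~293--310.
\bibitem{ltz} X.~Li, Q.~Tang and Z.~Zhang, ``Fooling an unbounded adversary
with a short key, repeatedly: the honey encryption perspective,'' in
\emph{Proc. ITC}, 2021.
\bibitem{r2} B.~Ryabko, ``Entropically secure cipher for messages generated
by Markov chains with unknown statistics,'' arXiv:2205.03890, 2022.
\bibitem{r3} B.~Ryabko, ``Unconditionally secure ciphers with a short key
for a source with unknown statistics,'' \emph{Entropy}, vol.~25,
art.~1406, 2023.
\bibitem{am} M.~Adler and B.~M. Maggs, ``Protocols for asymmetric
communication channels,'' \emph{J. Comput. Syst. Sci.}, pp.~573--596, 2001.
\bibitem{adhp} M.~Adler, E.~D. Demaine, N.~J.~A. Harvey and
M.~P\u{a}tra\c{s}cu, ``Lower bounds for asymmetric communication channels
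and distributed source coding,'' in \emph{Proc. SODA}, 2006, pp.~251--260.
\bibitem{hw} A.~Juels and R.~L. Rivest, ``Honeywords: making
password-cracking detectable,'' in \emph{Proc. ACM CCS}, 2013.
\bibitem{br} M.~Braverman and A.~Rao, ``Information equals amortized
communication,'' in \emph{Proc. FOCS}, 2011, pp.~748--757.
\bibitem{ko} A.~Kozachinskiy, ``On Slepian--Wolf theorem with interaction,''
arXiv:1506.00617.
\bibitem{rt} J.~Radhakrishnan and A.~Ta-Shma, ``Bounds for dispersers,
extractors, and depth-two superconcentrators,'' \emph{SIAM J. Discrete
Math.}, vol.~13, pp.~2--24, 2000.
\bibitem{kn} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}.
Cambridge University Press, 1997.
\end{thebibliography}

\end{document}
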